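# A Short Proof of Sure Screening for the Stochastic Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the sure screening theorem of Chen, Ding, Li and Zheng (2024) for the MAXSER estimator of the stochastic discount factor (SDF). The proof leaves out one asset at a time and uses the fact that the response in the MAXSER regression is constant. Its only probability estimates are the tail bound for a scalar normal variable and the law of large numbers in a fixed dimension. It also permits a smaller penalty and weaker signals. The same leave-one-out regression gives the companion central limit theorem for SDF loadings.

**JEL classification:** C55, C58, G11, G12

**Keywords:** Stochastic discount factor; MAXSER; Lasso; Sign consistency; Leave-one-out

## 1 Introduction

An estimated stochastic discount factor (SDF) identifies the sources of expected returns only if it selects the right portfolios. Chen, Ding, Li and Zheng (2024, hereafter CDLZ) give a guarantee of this kind for the MAXSER estimator of Ao et al. (2019), a Lasso regression of a constant on factor-adjusted returns. Their main theorem says that, with probability tending to one, MAXSER gives the correct sign to every asset in the SDF and selects nothing outside a small set. In this paper we give an elementary proof of that theorem.

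The problem has two apparent difficulties. The response is constant, so no noise remains after conditioning on the regressors. The regressors are also estimated, because the factor loadings are unknown.

CDLZ handle both by perturbation. Starting from the sufficient conditions of Zhao and Yu (2006), they expand the score into five terms, expand two blocks of the sample Gram matrix into four terms each, and control the inverse of one block. The estimates use a Bernstein inequality and limit theorems for the extreme eigenvalues of Wishart matrices.

We use the constant response to avoid these estimates. Fit the Lasso without asset $j$. Its residual is independent of the part of asset $j$'s return that the included assets cannot hedge. This is true *even if asset $j$ belongs to the SDF*, whereas in an ordinary regression the response would contain that part. One identity, (A.4) below, therefore decides both which assets enter and which stay out. Table 1 compares the two proofs.

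**Table 1: Ingredients of the two proofs.**

| Task | CDLZ | This paper |
|---|---|---|
| Estimated factor loadings | Error terms in each expansion | Norm of one projection |
| Random errors | Five-term expansion, Bernstein's inequality | Scalar normal tail bound |
| Signs of the signals | Inverse Gram matrix, Wishart eigenvalues | Identity (A.4), nonzero intercept |
| Exclusion of other assets | Sample irrepresentable condition | Identity (A.4), zero intercept |

Our argument belongs to the literature on the Lasso with Gaussian regressors. The closest technique is that of Meinshausen and Bühlmann (2006), who prove sign consistency by regressing one predictor on the other active predictors. Their response is random, their active set is smaller than the sample, and they rule out each wrong-signed value of the coefficient. We borrow their regression, but need only the fit with that coefficient set to zero. Solving a restricted problem and then checking the omitted coordinates is the primal-dual witness method of Wainwright (2009), whose analysis passes through the inverse sample Gram matrix. Leaving out one variable is also central in Javanmard and Montanari (2018) and Celentano et al. (2023).

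A second strand studies sparse estimation of vectors of the form $\Sigma^{-1}\mu$. In discriminant analysis, Mai et al. (2012) prove selection consistency by entrywise concentration of sample moments. Kolar and Liu (2015) obtain sharper rates by controlling several functionals of the inverse sample covariance matrix. Uematsu and Tanaka (2026) study screening by the constant-response Lasso through sup-norm bounds on its optimality conditions. Our screening proof requires no estimate on a sample covariance matrix of growing dimension.

Finally, we use three classical facts from portfolio theory, each derived below. An optimal weight is proportional to an intercept divided by a residual variance (Stevens, 1998). Every asset has zero intercept against the efficient portfolio (Roll, 1977; Gibbons et al., 1989). The regression of a constant on returns measures the sample Sharpe ratio (Britten-Jones, 1999).

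All references to CDLZ are to the version of September 12, 2024. The abstract of Chen et al. (2026) also announces sure screening and asymptotic normality; we have not examined the proofs in that version.

Section 2 states the model and the results, and Section 3 concludes. Appendix A contains the proofs.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the usual vector norms, and $\mathbf 1$ for the vector of $T$ ones. The relation $a_T\gg b_T$ means $a_T/b_T\to\infty$, and $\operatorname{sign}(0)=0$.

## 2 Methodology and theory

### 2.1 SDF loadings and the efficient portfolio

The excess returns of $N$ assets follow the factor model

$$
R_t=\beta f_t+U_t,\qquad t=1,\dots,T.
$$

The $K$ observed factors $f_t$ have mean $\mu_f$ and covariance matrix $\Sigma_f$. The idiosyncratic returns $U_t$ have mean $\alpha\neq0$ and covariance matrix $\Sigma_u=(\sigma_{u,ij})$. Both covariance matrices are positive definite. Put

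$$
b=\Sigma_u^{-1}\alpha,\qquad \theta_u=\alpha^\top b,\qquad \theta_f=\mu_f^\top\Sigma_f^{-1}\mu_f,\qquad \theta_{all}=\theta_f+\theta_u .
$$

The vector $b=(b_j)$ contains the SDF loadings on the assets. The efficient portfolio of factors and assets with risk $\sigma$ has asset weights

$$
\omega_R^*=\frac{\sigma}{\sqrt{\theta_{all}}}\,b. \tag{2.1}
$$

The signals are the assets in $S_{signal}=\{j:b_j\ne0\}$. The quantities $K,\mu_f,\Sigma_f,\sigma$ are fixed, and the other parameters may depend on $T$.

### 2.2 The MAXSER estimator

Let $\widehat\beta$ be the least squares slope in the regression of $R_t$ on $f_t$ with an intercept, and let $\widehat U_t=R_t-\widehat\beta f_t$. The MAXSER estimator $\widetilde\omega$ is any minimizer of

$$
L(w)=\sum_{t=1}^T\big(1-w^\top\widehat U_t\big)^2+\lambda\|w\|_1. \tag{2.2}
$$

### 2.3 Sure screening

We work under the five assumptions of CDLZ.

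**Assumption 1.** *$T\to\infty$, $N\ge2$ and $\log N=o(T)$.*

**Assumption 2.** *The sequences $(f_t)$ and $(U_t)$ are independent of each other, and each is i.i.d. Gaussian.*

**Assumption 3.** *A constant $M$ bounds $\theta_u$ and all of $|\alpha_i|$, $|\beta_{ik}|$ and $\sigma_{u,ii}$.*

**Assumption 4.** *For some deterministic set $S_1$ with $S_{signal}\subset S_1\subset\{1,\dots,N\}$,*

$$
|S_1|^{3/2}\sqrt{\frac{\log N}{T}}\to0,\qquad
\lambda\gg|S_1|\sqrt{T\log N},\qquad
\min_{j\in S_{signal}}|\omega^*_{R,j}|\gg\frac{\lambda\sqrt{|S_1|}}{T}.
$$

Split $\alpha$ and $\Sigma_u$ into blocks, with index 1 for $S_1$ and index 2 for $S_1^c$. Let $V$ be the set of $\delta\in\{-1,1\}^{S_1}$ with $\delta_j=\operatorname{sign}(b_j)$ for all $j\in S_{signal}$.

**Assumption 5.** *$\|\Sigma_{u,11}^{-1}\|<M$, and for some constant $\eta\in(0,1)$,*

$$
\max_{\delta\in V}\big\|(\Sigma_{u,21}+\alpha_2\alpha_1^\top)(\Sigma_{u,11}+\alpha_1\alpha_1^\top)^{-1}\delta\big\|_\infty<1-\eta. \tag{2.3}
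$$

In three places we follow the argument of CDLZ rather than their printed statement.

1. Their Assumption 1 is printed as $N=o(\log T)$, although their text allows $N$ to exceed $T$. Our version covers both readings.

2. Their display (2.7) divides the sum of squares by $T$. Their optimality conditions and their rates for $\lambda$ correspond to (2.2).

3. We take $\theta_{all}$ to be bounded away from zero, which is automatic if $\mu_f\neq0$. CDLZ use such a bound implicitly to obtain their (A.7), and the theorem fails without it. For example, take $\mu_f=0$, $N=2$, $\Sigma_u=I$, $\alpha=(1/T,0)^\top$, $S_1=\{1\}$ and $\lambda=T^{3/4}$. Then $\omega^*_{R,1}=\sigma$ and all five assumptions hold. But $\sum_t\widehat U_t=O_p(\sqrt T)=o_p(\lambda)$, so $\widetilde\omega=0$ with probability tending to one.

**Theorem 1** (CDLZ, Theorem 1). *Suppose that Assumptions 1–5 hold and that $\theta_{all}$ is bounded away from zero. With probability tending to one, every minimizer $\widetilde\omega$ of (2.2) satisfies*

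$$
\operatorname{sign}(\widetilde\omega_j)=\operatorname{sign}(\omega^*_{R,j})\qquad\text{for all }j\in S_{signal}\cup S_1^c .
$$

The proof gives a stronger statement with no extra work. Let $S_1\supset S_{signal}$ be a deterministic set of any size, and put

$$
\Omega=\Sigma_{u,11}^{-1},\qquad \rho_j=\sum_{k\in S_1}|\Omega_{jk}|,\qquad D=2+\theta_f+M .
$$

Call $j\in S_1$ *strong* if $|b_j|>2D\lambda\rho_j/T$.

**Proposition 1.** *Suppose that Assumptions 2 and 3 hold, $T\to\infty$, $N\ge2$ and $\lambda\gg\sqrt{T\log N}$. The following hold with probability tending to one.*

*(a) Every minimizer of $L$ among vectors supported in $S_1$ has the sign of $b_j$ at every strong $j$.*

*(b) If all signals are strong and (2.3) holds, then every unrestricted minimizer of $L$ is supported in $S_1$.*

Compared with Theorem 1, the penalty may be smaller by a factor $|S_1|$. When $\|\Omega\|$ is bounded, a suitable penalty thus detects loadings $|b_j|\gg\sqrt{|S_1|\log N/T}$, whereas Assumption 4 requires $|b_j|\gg|S_1|^{3/2}\sqrt{\log N/T}$. Kolar and Liu (2015) obtain comparable rates in discriminant analysis. Part (a) with $S_1=\{1,\dots,N\}$ also shows that MAXSER retains every strong asset without any sparsity or irrepresentable condition.

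Proposition 1 and Theorem 1 are proved in Appendix A.1.

### 2.4 Inference for SDF loadings

Let $S$ be a deterministic subset of the $K+N$ factors and assets. Write $\mu_S$ and $\Sigma_S$ for the mean and covariance matrix of their returns, and $\Sigma_{full}$ for the covariance matrix of all $K+N$ returns. Define

$$
b_S=\Sigma_S^{-1}\mu_S,\qquad \theta_S=\mu_S^\top b_S,\qquad \widehat b_S=\widehat\Sigma_S^{-1}\widehat\mu_S,
$$

where $\widehat\mu_S$ and $\widehat\Sigma_S$ are the sample moments.

**Theorem 2** (CDLZ, Theorem 2). *Suppose that Assumptions 2 and 3 hold, $\|\Sigma_{full}^{-1}\|=O(1)$ and $|S|^2=o(T)$. Let $A$ be a deterministic $k\times|S|$ matrix with $k$ fixed and $\|A\|=O(1)$. If*

$$
A\big((1+\theta_S)\Sigma_S^{-1}+b_Sb_S^\top\big)A^\top\to\Sigma_A ,
$$

*then $\sqrt T A(\widehat b_S-b_S)$ converges in law to $N(0,\Sigma_A)$.*

CDLZ assume $|S|^2\log|S|=o(N)$ and use $N\asymp T$ in their proof. Together these imply $|S|^2=o(T)$. We include this theorem because it follows from the same regression of one asset on the others. The exact law of $\widehat b_S$ and high-dimensional limit theorems for it are already known; see Bodnar and Okhrin (2011) and Bodnar et al. (2019).

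Theorem 2 is proved in Appendix A.2.

## 3 Conclusions

MAXSER selects an asset when the residual of the fit without that asset misprices it by more than a threshold set by the penalty. Because the response is constant, this pricing error splits exactly into a multiple of the asset's SDF loading, a term bounded by the optimality conditions, and a conditionally normal error. The sure screening theorem follows from this decomposition and a union bound. The argument relies on the Gaussian assumption of CDLZ to make regression errors independent of regressors.

## References

Anderson, T. W. (2003). *An Introduction to Multivariate Statistical Analysis*, 3rd edition. Wiley.

Ao, M., Li, Y., and Zheng, X. (2019). Approaching mean-variance efficiency for large portfolios. *Review of Financial Studies*, 32(7):2890–2919.

Bodnar, T., Mazur, S., and Parolya, N. (2019). Central limit theorems for functionals of large sample covariance matrix and mean vector in matrix-variate location mixture of normal distributions. *Scandinavian Journal of Statistics*, 46(2):636–660.

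Bodnar, T. and Okhrin, Y. (2011). On the product of inverse Wishart and normal distributions with applications to discriminant analysis and portfolio theory. *Scandinavian Journal of Statistics*, 38(2):311–331.

Britten-Jones, M. (1999). The sampling error in estimates of mean-variance efficient portfolio weights. *Journal of Finance*, 54(2):655–671.

Celentano, M., Montanari, A., and Wei, Y. (2023). The Lasso with general Gaussian designs with applications to hypothesis testing. *Annals of Statistics*, 51(5):2194–2220.

Chen, Z., Ding, Y., Li, Y., and Zheng, X. (2024). Learning the stochastic discount factor. Working paper, September 12, 2024.

Chen, Z., Ding, Y., Li, Y., and Zheng, X. (2026). Cross-sectional learning and inference for the stochastic discount factor. Working paper.

Gibbons, M. R., Ross, S. A., and Shanken, J. (1989). A test of the efficiency of a given portfolio. *Econometrica*, 57(5):1121–1152.

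Javanmard, A. and Montanari, A. (2018). Debiasing the Lasso: Optimal sample size for Gaussian designs. *Annals of Statistics*, 46(6A):2593–2622.

Kolar, M. and Liu, H. (2015). Optimal feature selection in high-dimensional discriminant analysis. *IEEE Transactions on Information Theory*, 61(2):1063–1083.

Mai, Q., Zou, H., and Yuan, M. (2012). A direct approach to sparse discriminant analysis in ultra-high dimensions. *Biometrika*, 99(1):29–42.

Meinshausen, N. and Bühlmann, P. (2006). High-dimensional graphs and variable selection with the Lasso. *Annals of Statistics*, 34(3):1436–1462.

Roll, R. (1977). A critique of the asset pricing theory's tests. Part I. *Journal of Financial Economics*, 4(2):129–176.

Stevens, G. V. G. (1998). On the inverse of the covariance matrix in portfolio analysis. *Journal of Finance*, 53(5):1821–1827.

Uematsu, Y. and Tanaka, S. (2026). Post-screening portfolio selection. arXiv:2604.17593.

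Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55(5):2183–2202.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *Journal of Machine Learning Research*, 7:2541–2563.

## Appendix A Proofs

Both proofs use the following identity (Stevens, 1998).

**Lemma 1.** *Let $Z$ have mean $m$ and inverse covariance matrix $P$. The linear regression of $Z_j$ on the other coordinates has slopes $-P_{jk}/P_{jj}$, intercept $(Pm)_j/P_{jj}$ and error variance $1/P_{jj}$.*

*Proof.* Since $\operatorname{Cov}(PZ,Z)=I$, the variable $(PZ)_j/P_{jj}=Z_j+\sum_{k\ne j}(P_{jk}/P_{jj})Z_k$ is uncorrelated with $Z_k$ for every $k\ne j$. Its mean is $(Pm)_j/P_{jj}$ and its variance is $1/P_{jj}$. $\square$

### A.1 Proof of Proposition 1 and Theorem 1

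Put $\tau=\lambda/2$ and take $T\ge K+2$. If (2.3) is not assumed, set $\eta=1/2$. Let $F$, $U$ and $X$ be the matrices with rows $f_t^\top$, $U_t^\top$ and $\widehat U_t^\top$, and let $u_j$ and $x_j$ be the columns of $U$ and $X$. With $\check F$ denoting $F$ with centered columns,

$$
X=HU,\qquad H=I-F(\check F^\top\check F)^{-1}\check F^\top .
$$

The matrix $H$ depends only on $F$ and satisfies $HF=0$. It fixes $\mathbf 1$ and every vector orthogonal to $\mathbf 1$ and the columns of $F$.

**Step 1: Restricted fits.** Let $v$ minimize $L(w)=\|\mathbf 1-Xw\|^2+2\tau\|w\|_1$ among vectors supported in a set $J$, and let $r=\mathbf 1-Xv$. Then $\|r\|^2\le L(v)\le L(0)=T$. Optimality in each coordinate gives

$$
|x_k^\top r|\le\tau,\qquad v_k\,x_k^\top r=\tau|v_k|\qquad(k\in J). \tag{A.1}
$$

Thus $(Xv)^\top r=\tau\|v\|_1$. It follows that

$$
\mathbf 1^\top r=\|r\|^2+\tau\|v\|_1\ge L(v)/2 \tag{A.2}
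$$

and, by expanding $\|r-X(w-v)\|^2$, that for every $w\in\mathbb R^N$,

$$
L(w)-L(v)=\|X(w-v)\|^2+2\sum_{k=1}^N\big(\tau|w_k|-w_k\,x_k^\top r\big). \tag{A.3}
$$

The summands with $k\in J$ are nonnegative. Hence all minimizers on $J$ have the same residual, which is a function of $(x_k)_{k\in J}$. For each $j\le N$, let $r_j$ be this residual for $J_j=S_1\setminus\{j\}$.

**Step 2: The leave-one-out identity.** Write the population regression of asset $j$ on the assets in $J_j$ as

$$
u_j=a_j\mathbf 1+\sum_{k\in J_j}\gamma_{jk}u_k+\varepsilon_j .
$$

The entries of $\varepsilon_j$ are i.i.d. centered normal with variance at most $M$. By Assumption 2, $\varepsilon_j$ is independent of $(F,(u_k)_{k\in J_j})$, and therefore of $H^\top r_j$. Apply $H$ and take the inner product with $r_j$:

$$
x_j^\top r_j=a_j\,\mathbf 1^\top r_j+\sum_{k\in J_j}\gamma_{jk}\,x_k^\top r_j+\varepsilon_j^\top H^\top r_j. \tag{A.4}
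$$

Put $\Gamma=\Sigma_{u,21}\Omega$. Since $\alpha=\Sigma_ub$ and $b$ vanishes outside $S_1$, we have $\Omega\alpha_1=(b_j)_{j\in S_1}$ and $\alpha_2=\Gamma\alpha_1$. Lemma 1 for $j\in S_1$, and the usual regression formula for $j\notin S_1$, give

$$
(a_j,\gamma_{jk})=
\begin{cases}
(b_j/\Omega_{jj},\ -\Omega_{jk}/\Omega_{jj}), & j\in S_1,\\
(0,\ \Gamma_{jk}), & j\notin S_1 .
\end{cases} \tag{A.5}
$$

**Step 3: An event of high probability.** Let $y=Ub$. Let $e$ be the residual from the orthogonal projection of $\mathbf 1$ on the span of $y$ and the columns of $F$. Then $e^\top\mathbf 1=\|e\|^2\le T$. Put $\kappa=T/\|e\|^2\ge1$. We need three facts.

First, $P(\kappa\le D)\to1$. Let $\widehat m$ and $\widehat C$ be the sample mean and covariance matrix, with divisor $T$, of the $(K+1)$-vector $(f_t,\,y_t/\sqrt{\theta_u})$. Then

$$
\kappa=\big(1-\widehat m^\top(\widehat C+\widehat m\widehat m^\top)^{-1}\widehat m\big)^{-1}=1+\widehat m^\top\widehat C^{-1}\widehat m .
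$$

This vector has the bounded mean $(\mu_f,\sqrt{\theta_u})$, and after centering it has the fixed law $N(0,\operatorname{diag}(\Sigma_f,1))$. The law of large numbers gives $\kappa=1+\theta_{all}+o_p(1)$, and $1+\theta_{all}\le D-1$.

Second, $\|H\|^2\le\kappa$. Write any $z\in\mathbb R^T$ as $c\mathbf 1+Fd+z_0$, with $z_0$ orthogonal to $\mathbf 1$ and the columns of $F$. Since $\|c\mathbf 1+Fd\|\ge|c|\,\|e\|$,

$$
\|Hz\|^2=c^2T+\|z_0\|^2\le\kappa\|z\|^2 .
$$

Third, $x_j^\top e$ is conditionally centered normal. We have $\operatorname{Cov}(U_{tj},y_t)=\alpha_j$ and $Ey_t=\operatorname{Var}y_t=\theta_u$. So the entries of $\varepsilon_j'=u_j-(\alpha_j/\theta_u)y$ are i.i.d. centered normal with variance at most $M$, and $\varepsilon_j'$ is independent of $(F,y)$, hence of $e$. Because $x_j-\varepsilon_j'$ lies in the span of $y$ and the columns of $F$, we get $x_j^\top e=\varepsilon_j'^\top e$.

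Each of the $2N$ variables $\varepsilon_j^\top H^\top r_j$ and $x_j^\top e$ thus has the form $\varepsilon^\top h$, with $h$ independent of $\varepsilon$ and $\|h\|^2\le\kappa T$. Conditioning on $h$ gives

$$
P\big(|\varepsilon^\top h|>t\sqrt M\,\|h\|\big)\le2\exp(-t^2/2).
$$

Take $t=\eta\tau/\sqrt{MDT}$. By the union bound, the event

$$
\kappa\le D,\qquad \max_j|\varepsilon_j^\top H^\top r_j|\le\eta\tau,\qquad \max_j|x_j^\top e|\le\eta\tau \tag{A.6}
$$

fails with probability at most $P(\kappa>D)+4N\exp\big(-\eta^2\lambda^2/(8MDT)\big)$. This tends to zero because $\lambda^2\gg T\log N$. The rest of the proof is deterministic on the event (A.6).

**Step 4: Strong assets have the correct sign.** Let $j$ be strong and put $s=\operatorname{sign}(b_j)$. Let $v$ be a minimizer on $J_j$. From $\|r_j-e\|^2\ge0$ and (A.6),

$$
\|r_j\|^2\ge2e^\top(\mathbf 1-Xv)-\|e\|^2\ge\|e\|^2-2\tau\|v\|_1 .
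$$

So $L(v)\ge\|e\|^2\ge T/D$, and (A.2) gives $\mathbf 1^\top r_j\ge T/(2D)$. Insert this bound, (A.1), (A.5) and (A.6) into (A.4):

$$
s\,x_j^\top r_j\ \ge\ \frac{|b_j|T}{2D\,\Omega_{jj}}-\tau\Big(\frac{\rho_j}{\Omega_{jj}}-1\Big)-\tau\ >\ \frac{\tau\rho_j}{\Omega_{jj}}\ \ge\ \tau .
$$

Moving $v_j$ from $0$ to $s\delta$ changes $L$ by $\delta^2\|x_j\|^2-2\delta(s\,x_j^\top r_j-\tau)$, which is negative for small $\delta>0$. The minimum of $L$ on $S_1$ is therefore less than $L(v)$. If $w$ is supported in $S_1$ and $sw_j\le0$, however, every summand in (A.3) is nonnegative, so $L(w)\ge L(v)$. Hence every minimizer on $S_1$ has $sw_j>0$. This proves (a).

**Step 5: Assets outside $S_1$ are excluded.** Since $\alpha_2=\Gamma\alpha_1$,

$$
\Sigma_{u,21}+\alpha_2\alpha_1^\top=\Gamma(\Sigma_{u,11}+\alpha_1\alpha_1^\top).
$$

So the matrix in (2.3) is $\Gamma$. Let $v$ be a minimizer on $S_1$, with residual $r$, and put $z=(x_k^\top r/\tau)_{k\in S_1}$. By (A.1) and part (a), $z\in[-1,1]^{S_1}$ and $z_k=\operatorname{sign}(b_k)$ for every signal $k$. Thus $z$ is in the convex hull of $V$, and $\|\Gamma z\|_\infty<1-\eta$.

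For $j\notin S_1$ we have $r_j=r$, so (A.4)–(A.6) give

$$
|x_j^\top r|\le\tau|(\Gamma z)_j|+\eta\tau<\tau .
$$

By (A.3), $L(w)>L(v)$ whenever $w$ has a nonzero coordinate outside $S_1$. This proves (b).

**Deduction of Theorem 1.** Assumption 4 gives $\lambda\gg\sqrt{T\log N}$. Together with (2.1) and the lower bound on $\theta_{all}$, it also gives $\min_{j\in S_{signal}}|b_j|\gg\lambda\sqrt{|S_1|}/T$. By Assumption 5, $\rho_j\le\sqrt{|S_1|}\,\|\Omega\|\le M\sqrt{|S_1|}$. So all signals are strong for large $T$.

By (b), every minimizer of $L$ vanishes outside $S_1$. It is then a minimizer on $S_1$, so by (a) it has the signs of $b$, and hence of $\omega_R^*$, on $S_{signal}$. $\square$

### A.2 Proof of Theorem 2

Let $p=|S|$. We use the divisor $T$ in $\widehat\Sigma_S$. The divisor $T-1$ multiplies $\widehat b_S$ by $1-1/T$, which does not affect the limit. Fix $\ell\in\mathbb R^k$ and put

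$$
c=A^\top\ell,\qquad g=c^\top b_S,\qquad \widehat g=c^\top\widehat b_S,\qquad \nu=c^\top\Sigma_S^{-1}c .
$$

The numbers $\nu$, $\theta_S\le\theta_{all}$ and $g^2\le\nu\theta_S$ are bounded. By the Cramér–Wold device, it suffices to show that $\sqrt T(\widehat g-g)$ converges in law to $N(0,\ell^\top\Sigma_A\ell)$. We may assume $c\neq0$, since otherwise $\widehat g=g=\nu=0$.

Multiply the return vector by an invertible matrix $B$ whose inverse has first column $c$. The first population and sample loadings become $g$ and $\widehat g$. The first diagonal entry of the inverse covariance matrix becomes $\nu$, and $\theta_S$ is unchanged. By Lemma 1, the regression of the first return on the other $p-1$ has intercept $g/\nu$ and error variance $1/\nu$. Squared Sharpe ratios add over uncorrelated blocks, so the other $p-1$ returns have maximal squared Sharpe ratio $\theta_-=\theta_S-g^2/\nu$. Let $\widehat\theta_-$ be its sample version, with $\widehat\theta_-=0$ if $p=1$.

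Let $\widehat a$ and $\mathrm{RSS}$ be the fitted intercept and the residual sum of squares in this regression. Lemma 1, applied to the empirical distribution, gives $\widehat g=T\widehat a/\mathrm{RSS}$. Conditionally on the regressors, the normal linear model gives

$$
\widehat a=\frac g\nu+\zeta\sqrt{\frac{1+\widehat\theta_-}{\nu T}},\qquad \mathrm{RSS}=\frac Q\nu,
$$

with $\zeta\sim N(0,1)$ and $Q\sim\chi^2_{T-p}$ independent. Therefore

$$
\sqrt T(\widehat g-g)=\frac TQ\left(g\,\frac{T-Q}{\sqrt T}+\zeta\sqrt{\nu(1+\widehat\theta_-)}\right). \tag{A.7}
$$

By the classical distribution of Hotelling's statistic (Anderson, 2003, Theorem 5.2.2), $\widehat\theta_-$ is distributed as a noncentral $\chi^2_{p-1}$ variable with noncentrality $T\theta_-$, divided by an independent $\chi^2_{T-p+1}$ variable. Chebyshev's inequality then gives $\widehat\theta_-=\theta_-+o_p(1)$. Since $p=o(\sqrt T)$, we also have $T/Q\to1$ in probability and $(T-Q)/\sqrt T\to N(0,2)$ in law.

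Along any subsequence on which $g$, $\nu$ and $\theta_-$ converge, (A.7) is thus asymptotically centered normal with variance

$$
\lim\big(2g^2+\nu(1+\theta_-)\big)=\lim\big(\nu(1+\theta_S)+g^2\big)=\ell^\top\Sigma_A\ell .
$$

These three sequences are bounded, so the convergence holds along the whole sequence. $\square$
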